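# Tell Me Twice: Polynomial-Time Learning of Hidden User Types in Bandits With Reneging, and of Spherical Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that wants to keep its users must learn what each user is like before that user leaves. When users come from $M$ hidden types, this requires learning a high-dimensional mixture. Known algorithms for this task either restrict the types or take superpolynomial time. We show that observing each user twice removes the difficulty: every mixture of $M$ product distributions can be learned in polynomial time from pairs of observations that share a type. No condition is placed on separation, rank or weights. For bandits with reneging, this yields a polynomial-time algorithm that maximizes lifetime over all policies with a fixed number of stages. It also applies to ordinary Gaussian samples, because one such sample can be split into two. We obtain a $\mathrm{poly}(d,M,1/\varepsilon)$-time density estimator for arbitrary mixtures of $M$ identity-covariance Gaussians in $\mathbb R^d$. The best earlier bound that we know of is quasi-polynomial.

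## 1. Introduction

Doctors, fund managers and cloud providers share a difficulty: a client who is disappointed once may not come back. Hsieh et al. (2019) model this as a heteroscedastic linear bandit with reneging. The mean and variance of an outcome depend on a context, and a user leaves when an outcome falls below a satisfaction level. Contexts and satisfaction levels are observed on arrival, so the optimal policy repeats one action throughout a user's lifetime. Their paper closes by raising the question of exploration within that lifetime.

Such exploration matters when users differ in ways that cannot be seen on arrival. The service then learns about the population across users and about each individual during a short stay. Even a simple version is computationally difficult. Suppose each new user is shown the same $n$ items, after which the service must choose the action that will keep that user longest. The responses follow a mixture of $M$ product distributions. Polynomially many samples determine this mixture, but general algorithms for finding it take superpolynomial time as $M$ grows. A polynomial-time algorithm would also learn decision trees under the uniform distribution (Feldman et al., 2008).

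A service can, however, show the items to the same user again. The two lists of responses are independent given the type. They need not reveal the type, and the parameters of the mixture may remain unidentifiable. We prove that they nevertheless make learning tractable.

**Contributions.**

1. We learn any mixture of $M$ product distributions from paired observations in polynomial time. The algorithm also produces an $M$-dimensional context in which the likelihood of each type is approximately linear (Theorems 1 and 2).

2. We learn any mixture of $M$ identity-covariance Gaussians from ordinary, unpaired samples in time $\mathrm{poly}(d,M,1/\varepsilon)$. Unknown and unequal spherical variances are also allowed when $d\ge 2M$ (Theorem 3).

3. For bandits with reneging and hidden types, we learn a model of the user that is accurate for all adaptive policies on a given tree of action sequences. We then find a near-optimal staged policy without a planning oracle. This covers the model of Hsieh et al. with hidden means, variances and satisfaction levels (Theorem 4).

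## 2. Related Work

**Bandits With Hidden Types.** Schmit and Johari (2018) study abandonment with a hidden scalar threshold. Ben-Porat et al. (2022) give efficient learning algorithms for one type, and for two types with two actions. Kwon et al. (2022) learn latent bandits with $A$ actions and horizon $H$ from $\mathrm{poly}(A)+\mathrm{poly}(M,H)^{\min(M,H)}$ users, given a planning oracle. Their benchmark includes all policies and is broader than ours. Our aim is running time polynomial in both $M$ and $H$.

**Gaussian Mixtures.** The algorithmic study of this problem goes back to Dasgupta (1999). For spherical components, polynomial time is known when the means are well conditioned (Hsu and Kakade, 2013) or separated (Vempala and Wang, 2004). Liu and Li (2022) reduce the separation to $(\log M)^{1/2+c}$. For a fixed number of components, Moitra and Valiant (2010) allow arbitrary covariances.

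For identity covariance and arbitrary means, Diakonikolas and Kane (2020) estimate the density in time $\mathrm{poly}(dM/\varepsilon)+(M/\varepsilon)^{O(\log^2M)}$. Gatmiry et al. (2024) give another quasi-polynomial algorithm. Diakonikolas and Kane (2024) reach polynomial time when all means lie in a ball of radius $O(\sqrt{\log M})$. Theorem 3 removes that restriction.

**Product Mixtures and Repeated Observations.** Feldman et al. (2008) and Chen and Moitra (2019) learn product mixtures from single observations in time exponential in a power of $M$. Vandermeulen and Scott (2019) study identifiability from grouped samples. Tosh et al. (2021) show that an accurate contrastive predictor gives linear access to posterior information. Mahajan et al. (2023) and Liu and Moitra (2025) learn low-rank sequence models by repeatedly conditioning on chosen histories. Paired samples do not provide such conditioning.

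**Borrowed Techniques.** Lemma 3 adapts the iterated projections of Liu and Li (2022) and Diakonikolas and Kane (2024). The same sweep appears for tensor trains and matrix product states (Oseledets, 2011; Cramer et al., 2010; Bakshi et al., 2025). We use the barycentric spanners of Awerbuch and Kleinberg (2008), as do Liu and Moitra. The frozen forecasts in Lemma 5 resemble decoupled tangent sequences (de la Peña and Giné, 1999). Splitting a Gaussian sample is standard; see Leiner et al. (2023). What we add is a way to make the projections insensitive to distant types, and a loop that finds a reference distribution near every type.

## 3. Problem Formulation

Users arrive one at a time. Each independently has a hidden type $z\in[M]$ with probability $w_z$. When action $a$ is applied, the outcome is drawn from $p_z(\cdot\mid a)$, independently of the past. It lies in $\mathcal S\cup\{\bot\}$, where $\mathcal S$ has $S$ elements and $\bot$ means that the user reneges. Interaction may continue until then. The learner knows $M$, but neither the weights nor the outcome laws.

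Our main example is the *heteroscedastic linear model with hidden types*. Action $a$ has a context $\mathbf x_a$, common to all users. Type $z$ produces the outcome $\mathcal N(\theta_z^\top\mathbf x_a,f(\phi_z^\top\mathbf x_a))$ and reneges if it is below $\beta_z$. As in Hsieh et al., means lie in $[-1,1]$ and variances lie in a known interval $[\sigma_{\min}^2,\sigma_{\max}^2]$. Real outcomes will be handled by rounding.

A *schedule* is a finite sequence of actions. A *policy on* a prefix-closed set $\mathcal T$ of schedules may use past outcomes in any way, provided its action sequence remains in $\mathcal T$. Given a catalog of schedules, an *$\ell$-stage policy* runs $\ell$ of them in turn, choosing each from all outcomes seen so far. The *lifetime* is the number of rounds played until the user reneges or the policy ends.

Running a schedule twice leads to the following statistical problem. A *paired mixture* consists of weights $w_z$ and product laws $P_z=p_{z,1}\otimes\cdots\otimes p_{z,n}$ on $\mathcal S^n$. A sample is obtained by drawing $z$ and then drawing $X,X'$ independently from $P_z$. We write $\mathbb E_z$ for expectation under $P_z$. When working on $\mathcal S^h$, we also write $P_z$ for the marginal on the first $h$ coordinates.

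We use $\|\cdot\|$ for the Euclidean and operator norms. For a law $Q$ and a feature map $F$, the expression $Q\,b^\top F$ denotes the function $x\mapsto Q(x)\,b^\top F(x)$.

An algorithm is *efficient in* a list of parameters if, with probability at least $1-\delta$, it succeeds using time and samples polynomial in those parameters and $1/\delta$. Returned functions must be evaluable in polynomial time. We count arithmetic operations and treat eigendecomposition and linear programming as polynomial-time primitives. Every estimate uses fresh samples.

A law $Q$ is *explicit* if $Q=WQ_0/Z$, where:

- $Q_0$ is the uniform mixture of polynomially many listed product laws with full support;
- $W$ is evaluable, at least $1$, and polynomially bounded;
- $Z=\mathbb E_{Q_0}W$.

Rejection sampling draws from an explicit law, conditionally on any prefix, in expected polynomial time. Averaging $W$ estimates $Z$ to any inverse-polynomial relative accuracy.

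## 4. Algorithms and Results

We first solve the estimation problem and then apply it to bandits.

### 4.1. Learning From Paired Observations

#### 4.1.1. Linear Contexts for Hidden Types

Set $K=36M^{3/2}$. Given $\omega\in(0,1)$, call a type *heavy* if $w_z\ge\omega$.

**Theorem 1.** *Let $\omega,\xi\in(0,1)$. There is an algorithm, efficient in $(M,n,S,1/\omega,1/\xi)$, that takes samples from any paired mixture and returns an explicit law $Q$ and a map $\Psi:\mathcal S^n\to\mathbb R^M$ with $\|\Psi\|\le1$. For every heavy type $z$ there is a vector $b_z$ such that*
$$
\|b_z\|\le K,\qquad \|P_z-Q\,b_z^\top\Psi\|_1\le\xi. \tag{1}
$$

**Remark 1.** The algorithm does not recover the vectors $b_z$, which need not be identifiable. The important feature of (1) is that $K$ depends only on $M$. This lets the algorithm add one coordinate at a time without its costs compounding.

We prove the theorem through Lemmas 1–5. The first is the only step that uses pairs. Accuracy parameters lie in $(0,1)$ throughout.

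**Lemma 1.** *Let $F:\mathcal S^h\to\mathbb R^D$ be evaluable, with $\|F\|\le R$. Efficiently in $(D,R,1/\omega,1/\alpha)$, one can find a matrix $U$ with $\min(D,M)$ orthonormal columns such that $\|(I-UU^\top)\mathbb E_zF\|\le\alpha$ for every heavy $z$.*

*Proof.* The matrix
$$
\Sigma=\mathbb E[F(X)F(X')^\top]=\sum_zw_z(\mathbb E_zF)(\mathbb E_zF)^\top
$$
is positive semidefinite and has rank at most $M$. Form a symmetrized empirical estimate $\widehat\Sigma$ with error at most $\eta=\omega\alpha^2/2$. Let $U$ consist of its top eigenvectors. For a unit vector $v$ orthogonal to them, Weyl's inequality gives $v^\top\widehat\Sigma v\le\eta$. Hence
$$
w_z(v^\top\mathbb E_zF)^2\le v^\top\Sigma v\le2\eta. \tag{2}
$$
This proves the claim. ∎

Next, we record a bound for ridge regression.

**Lemma 2.** *Let $G=\mathbb E_Q[FF^\top]$, $B\ge1$ and $\lambda=\alpha/B$. Suppose a function $\nu$, vectors $b,\widehat m$ and a matrix $\widehat G\succeq0$ satisfy*
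$$
\|b\|\le B,\quad \|\nu-Q\,b^\top F\|_1\le\alpha,\quad
\|\widehat m-Gb\|\le2\alpha,\quad \|\widehat G-G\|\le\lambda.
$$
*Then $\widehat b=(\widehat G+\lambda I)^{-1}\widehat m$ satisfies $\|\nu-Q\,\widehat b^\top F\|_1\le5\sqrt{B\alpha}$.*

*Proof.* Put $V=\widehat G+\lambda I$. Then $V\succeq G$, $V\succeq\lambda I$, and $\|V(\widehat b-b)\|\le2\alpha+2\lambda B=4\alpha$. Therefore
$$
\mathbb E_Q|(\widehat b-b)^\top F|\le\|V^{1/2}(\widehat b-b)\|\le4\alpha/\sqrt\lambda=4\sqrt{B\alpha}.
$$
Add the approximation error $\alpha\le\sqrt{B\alpha}$. ∎

When $\|F\|\le1$, the condition on $\widehat m$ holds if $\widehat m$ is within $\alpha$ of $\sum_x\nu(x)F(x)$.

A *reference* is a product law $c$ on $\mathcal S^h$ with full support, where $h\le n$. For $\Gamma\ge1$, it *$\Gamma$-covers* type $z$ if
$$
\sum_x\frac{P_z(x)^3}{c(x)^2}\le\Gamma.
$$
One reference suffices to learn features for all the types that it covers.

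**Lemma 3.** *Given a reference $c$, one can find, efficiently in $(M,n,S,\Gamma,1/\omega,1/\alpha)$, a map $\psi:\mathcal S^h\to\mathbb R^M$ with $\mathbb E_c\|\psi\|^2\le M$ and a known polynomial bound on $\|\psi\|$. For every heavy type $z$ that $c$ $\Gamma$-covers, there is a vector $v$ with*
$$
\|v\|\le\Gamma,\qquad \|P_z/c-v^\top\psi\|_{L^2(c)}\le\alpha.
$$

*Proof.* We add one coordinate at a time and project back to $M$ dimensions, using truncated features for estimation. Truncation barely affects covered types. It may greatly distort the others, but each still contributes only rank one in Lemma 1. The full proof is in Appendix A.1. ∎

The next lemma combines the features of many references.

**Lemma 4.** *Suppose $J$ references on $\mathcal S^h$ are given, and every heavy type is $\Gamma$-covered by one of them. Efficiently in $(M,n,S,J,\Gamma,1/\omega,1/\xi)$, one can find an explicit $Q$ and a map $\Psi:\mathcal S^h\to\mathbb R^M$ with $\|\Psi\|\le1$ for which (1) holds.*

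*Proof.* We reduce the combined features to $M$ dimensions and choose a basis that is well conditioned in $L^1$. This removes $J$ and $\Gamma$ from the coefficient bound. The full proof is in Appendix A.2. ∎

It remains to obtain references. Given a law $Q$ with full support and a sequence $x$, record the successive forecasts that $Q$ makes along $x$. Freeze them into a product law:
$$
c^x=\bigotimes_{i=1}^hc_i^x,\qquad
c_i^x(s)=\frac{Q(s\mid x_{<i})+\gamma}{1+1/n},\qquad \gamma=\frac1{nS}. \tag{3}
$$

**Lemma 5.** *Suppose $\sum_x(P_z(x)-KQ(x))_+\le\xi\le(24KnS)^{-2}$. If $x\sim P_z$, then with probability at least $1/(144K^2)$ the reference $c^x$ is a $144K^2$-cover of $z$.*

*Proof.* The quantity that defines coverage is the normalizer of a likelihood-ratio martingale. Since $KQ$ nearly dominates $P_z$, this normalizer cannot always be large. The full proof is in Appendix A.3. ∎

These steps form a loop.

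> **Algorithm 1: Learning contexts from pairs**
>
> 1. Decrease $\xi$, if necessary, to $(24KnS)^{-2}$. Set $\Gamma=1100K^2S^2$ and $J=\lceil144K^2\omega^{-1}\log(2nM/\delta)\rceil$.
> 2. Start with the uniform law on $\mathcal S$ as the only reference.
> 3. For $h=1,\dots,n$:
>    - Apply Lemma 4 to the current references to obtain $(Q,\Psi)$ on $\mathcal S^h$. If $h=n$, return it.
>    - Draw $J$ fresh observations $x\in\mathcal S^h$ from the mixture.
>    - For each $x$, estimate the conditionals in (3) by empirical frequencies of conditional samples from $Q$, with entrywise error at most $\gamma/(n+1)$. Let $\widehat c^x$ be the resulting product law.
>    - Replace the references by the $J$ laws $\widehat c^x\otimes\mathrm{Unif}(\mathcal S)$.

*Proof of Theorem 1.* We show by induction that, at the start of every iteration, each heavy type is $\Gamma$-covered. For $h=1$, the uniform law is an $S^2$-cover of every type.

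Suppose the claim holds at iteration $h$. Lemma 4 gives (1). Since $|b_z^\top\Psi|\le K$, every heavy type satisfies the hypothesis of Lemma 5. A fresh observation therefore gives a $144K^2$-cover of that type with probability at least $\omega/(144K^2)$. The chance that some heavy type is missed by all $J$ observations is at most $\delta/(2n)$.

The accuracy of the conditionals gives $\widehat c_i^x\ge\frac n{n+1}c_i^x$, so $\widehat c^x\ge c^x/e$. Estimation thus increases the coverage constant by at most $e^2$. Appending a uniform coordinate increases it by at most $S^2$. Since $144e^2<1100$, the induction is complete.

The parameters $\xi,\Gamma,J$ are the same at every iteration. References are stored as tables, so evaluating them does not call earlier iterations. Each iteration consequently has the same polynomial cost bound. Divide the remaining failure probability $\delta/2$ among the polynomially many estimation and sampling steps. ∎

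#### 4.1.2. Density Estimation

For later use, we allow each sample to include an extra symbol $Y\in\mathcal S$ that is independent of $(X,X')$ given the type. It may be constant.

**Theorem 2.** *For any paired mixture, one can find, efficiently in $(M,n,S,1/\varepsilon)$, an explicit law within $L^1$ distance $\varepsilon$ of the law of $(X,X',Y)$.*

*Proof.* Let $r_z$ be the law of $Y$ under type $z$, so the target is $\nu=\sum_zw_zP_z\otimes P_z\otimes r_z$. Set $B=K^2S$ and $\alpha=\varepsilon^2/(400B)$. Apply Theorem 1 with $\xi=\alpha/6$ and $\omega=\alpha/(2M)$. Define
$$
Q^*=Q\otimes Q\otimes\mathrm{Unif}(\mathcal S),\qquad
F(x,x',y)=\Psi(x)\otimes\Psi(x')\otimes e_y,
$$
where $e_y$ is a standard basis vector.

The vector $b=S\sum_{z\text{ heavy}}w_z\,b_z\otimes b_z\otimes r_z$ has norm at most $B$, and
$$
\|\nu-Q^*b^\top F\|_1\le3\xi+M\omega=\alpha.
$$
Estimate $\mathbb E_\nu F$ from the data and $\mathbb E_{Q^*}[FF^\top]$ by sampling. Lemma 2 gives $\widehat b$ with $\|\nu-Q^*\widehat b^\top F\|_1\le\varepsilon/4$.

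The positive function $Q^*\max\{\widehat b^\top F,\varepsilon/4\}$ is within $\varepsilon/2$ of $\nu$. Normalizing at most doubles this error. The resulting law is explicit because $\|\widehat b\|\le B/\alpha$. ∎

For spherical Gaussians, a pair can be made from a single observation.

**Theorem 3.** *Let $p=\sum_{z=1}^Mw_z\mathcal N(\mu_z,\sigma_z^2I_d)$ have arbitrary weights. From independent samples of $p$, one can construct a sampler whose law is within $L^1$ distance $\varepsilon$ of $p$, and an evaluable function within $L^1$ distance $\varepsilon$ of its density. This can be done:*

*(a) efficiently in $(d,M,1/\varepsilon)$ if every $\sigma_z=1$, with no condition on the means;*

*(b) efficiently in $(d,M,\rho,1/\varepsilon)$ if $d\ge2M$, $\|\mu_z\|\le\rho$, and the unknown $\sigma_z$ lie in $[1/\rho,\rho]$, for a given $\rho\ge1$.*

*Proof.* For (a), add and subtract independent standard Gaussian noise. For (b), use directions orthogonal to the means as the source of noise. These automatically have the variance of the hidden component. The full proof is in Appendix A.4. ∎

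### 4.2. Lifetime Maximization

A *forecast* assigns a law on $\mathcal S\cup\{\bot\}$ to each history and proposed action. In particular, it predicts the risk of reneging. Drawing outcomes from a forecast defines a simulated user.

**Theorem 4.** *Consider any bandit with reneging and $M$ hidden types.*

*(a) Let $\mathcal T$ be a finite prefix-closed set of schedules. Efficiently in $(M,S,|\mathcal T|,1/\varepsilon)$, one can learn a forecast such that, for every policy on $\mathcal T$, the real and simulated transcript laws are within $L^1$ distance $\varepsilon$.*

*(b) Fix $\ell$, and let a catalog contain $C$ schedules of length at most $H$. Efficiently in $(M,S,C,H,1/\varepsilon)$, one can learn an $\ell$-stage policy whose expected lifetime is within $\varepsilon$ of that of the best $\ell$-stage policy for the true population. Each of its decisions takes polynomial time.*

*(c) Both statements hold for the heteroscedastic linear model with hidden types, with $S$ replaced by $\sigma_{\max}+1/\sigma_{\min}$.*

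*Proof.* Users who survive two runs of a schedule form a paired mixture. Any type that contributes appreciably to one run is heavy in that mixture. Theorem 1 then supplies contexts on which the next outcome can be regressed. The full proof is in Appendix A.5. ∎

**Remark 2.** With $\ell=2$, part (b) solves the problem described in the introduction. The benchmark may use any function of the $n$ initial responses and has no computational limit.

**Remark 3.** Suppose there are $A$ actions and users do not renege. Take the schedule that plays each action $H$ times. Any policy of length $H$ can be run by reading entries of the resulting table. Theorem 2 therefore gives a simulator for all such policies, efficiently in $(M,A,H,S,1/\varepsilon)$, using $2AH$ rounds per training user.

## 5. Concluding Remarks

A second observation of the same user makes an arbitrary product mixture learnable in polynomial time. Several questions remain. First, the degree of our polynomial is large, and we make no claim of practical speed. Second, the estimate is not itself a mixture with $M$ components. Third, Theorem 3 does not cover unequal variances when $d<2M$. Finally, the cost in Theorem 4 is polynomial in the size of the action tree. We do not know whether a forecast accurate for all adaptive policies can be learned in polynomial time when users renege.

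## A. Appendix

### A.1. Proof of Lemma 3

Set $\zeta=\alpha/(3n\Gamma)$ and $R=\Gamma\sqrt{MS}/\zeta^3$. Start with $\psi_0=1$. Given $\psi_{i-1}$, define
$$
\varphi_i(x_{\le i})=\psi_{i-1}(x_{<i})\otimes\frac{e_{x_i}}{\sqrt{c_i(x_i)}}.
$$
Apply Lemma 1, with accuracy $\zeta$, to the truncated map $\varphi_i\mathbf 1\{\|\varphi_i\|\le R\}$. Let $U_i$ be its output, and set $\psi_i=U_i^\top\varphi_i$. The definition of $\psi_i$ uses the untruncated map.

Because $c$ is a product law, induction shows that the coordinates of $\varphi_i$ are orthonormal in $L^2(c)$, and so are those of $\psi_i$. Their dimensions are at most $MS$ and $M$, respectively.

Fix a heavy type $z$ that $c$ $\Gamma$-covers. Put $l_i=p_{z,i}/c_i$ and $L_i=l_1\cdots l_i$. Write $\|\cdot\|_c$ for the $L^2(c)$ norm. Each $l_i$ has mean one under $c$, so its second and third moments are at least one. Independence gives
$$
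\mathbb E_cL_i^3\le\Gamma,\qquad \prod_{j>i}\|l_j\|_c\le\|L_h\|_c\le\Gamma. \tag{4}
$$

**Truncation.** Let $E_i=\{\|\varphi_i\|>R\}$. Markov's inequality gives $c(E_i)\le MS/R^2=\zeta^6/\Gamma^2$. By Hölder's inequality,
$$
\|L_i\mathbf 1_{E_i}\|_c\le\Gamma^{1/3}c(E_i)^{1/6}\le\zeta. \tag{5}
$$
Bessel's inequality now gives
$$
\|\mathbb E_z[\varphi_i\mathbf 1_{E_i}]\|=\|\mathbb E_c[L_i\mathbf 1_{E_i}\varphi_i]\|\le\zeta.
$$
Together with Lemma 1, this shows that $m_i=\mathbb E_z\varphi_i$ satisfies
$$
\|(I-U_iU_i^\top)m_i\|\le2\zeta. \tag{6}
$$

**Propagation.** Let $d_i$ be the distance in $L^2(c)$ from $L_i$ to the span of the coordinates of $\psi_i$. Then $d_0=0$.

Multiplying the projection of $L_{i-1}$ by $l_i$ gives a function in the span of $\varphi_i$. By independence, its distance from $L_i$ is $d_{i-1}\|l_i\|_c$. The orthogonal projection of $L_i$ onto that span is $m_i^\top\varphi_i$, and it is at least as close. By (6), this projection is within $2\zeta$ of the span of $\psi_i$. Thus
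$$
d_i\le d_{i-1}\|l_i\|_c+2\zeta.
$$
By (4), $d_h\le2n\Gamma\zeta$.

Return $\psi=\psi_h\mathbf 1_{E_h^c}$, padded with zeros to $M$ coordinates. It satisfies $\|\psi\|\le R$ and $\mathbb E_c\|\psi\|^2\le M$. For $v=\mathbb E_z\psi_h$, Bessel's inequality gives $\|v\|\le\Gamma$. By (5),
$$
\|L_h-v^\top\psi\|_c\le d_h+\|L_h\mathbf 1_{E_h}\|_c\le2n\Gamma\zeta+\zeta\le\alpha.
$$
Evaluating $\psi$ takes $h$ matrix-vector products. ∎

### A.2. Proof of Lemma 4

Let the references be $c^1,\dots,c^J$, and let $Q_0$ be their uniform mixture. Set
$$
B=J\Gamma,\qquad \alpha=\frac{\xi^2}{25B},\qquad \lambda=\frac\alpha B.
$$
Apply Lemma 3 to each $c^j$ with accuracy $\alpha/\sqrt{JM}$. Let $\psi^j$ be the output, and let $R$ bound all their norms.

**Combining the features.** Define $F:\mathcal S^h\to\mathbb R^{JM}$ by blocks:
$$
F=(\pi_j\psi^j)_{j\le J},\qquad \pi_j=\frac{c^j}{JQ_0}.
$$
The functions $\pi_j$ are nonnegative and sum to one. Hence $\|F\|\le R$, and
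$$
\mathbb E_{Q_0}\|F\|^2\le\frac1J\sum_j\mathbb E_{c^j}\|\psi^j\|^2\le M.
$$
Since $c^j\le JQ_0$, we also have $\mathbb E_{c^j}\|F\|^2\le JM$.

Fix a heavy type $z$, a reference $c^j$ that covers it, and the vector $v$ from Lemma 3. Let $b$ equal $Jv$ in block $j$ and zero elsewhere. Then $\|b\|\le B$, and
$$
P_z-Q_0b^\top F=c^jr,\qquad\text{where }\|r\|_{L^2(c^j)}\le\frac{\alpha}{\sqrt{JM}}.
$$
Put $G=\mathbb E_{Q_0}[FF^\top]$. The Cauchy–Schwarz inequality gives
$$
\|P_z-Q_0b^\top F\|_1\le\alpha,\qquad
\|\mathbb E_zF-Gb\|=\|\mathbb E_{c^j}[rF]\|\le\alpha. \tag{7}
$$

**Reducing to $M$ dimensions.** Apply Lemma 1 to $F$ with accuracy $\alpha$, obtaining $U$. Sample from $Q_0$ to obtain $\widehat G\succeq0$ with $\|\widehat G-G\|\le\lambda$. Define
$$
g=U^\top(\widehat G+\lambda I)^{-1}F,\qquad u_z=U^\top\mathbb E_zF.
$$
The algorithm computes $g$; the vectors $u_z$ are used only in the analysis. We have $\|g\|\le R/\lambda$ and $\|u_z\|\le R$. By (7), Lemma 2 applies with $\widehat m=Uu_z$. Therefore
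$$
\|P_z-Q_0u_z^\top g\|_1\le5\sqrt{B\alpha}=\xi. \tag{8}
$$

**Choosing a basis.** Consider the norm on $\mathbb R^M$ given by
$$
N(u)=\mathbb E_{Q_0}|u^\top g|+\frac{\|u\|_1}{R\sqrt M}.
$$
By (8), $N(u_z)\le(1+\xi)+1\le3$.

Let $\widehat N$ be the same expression with an empirical mean in place of the expectation. Hoeffding's inequality and a net of the unit sphere show that polynomially many samples give
$$
|\widehat N(u)-N(u)|\le\frac{\|u\|}{2R\sqrt M}\le\frac{N(u)}2\qquad\text{for all }u.
$$

We use the following result of Awerbuch and Kleinberg (2008). For a compact set that spans $\mathbb R^M$, polynomially many linear optimizations over the set find $M$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

Linear optimization over the unit ball of $\widehat N$ is a linear program of polynomial size. Let $t_1,\dots,t_M$ be the resulting points. Then $N(t_i)\le2$ and $\|t_i\|\le R\sqrt M$. Since $\widehat N(u_z)\le6$, we can write $u_z=\sum_ia_{z,i}t_i$ with $|a_{z,i}|\le12$.

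Finally, set
$$
W=1+\sum_i|t_i^\top g|,\qquad Z=\mathbb E_{Q_0}W,\qquad
Q=\frac{WQ_0}Z,\qquad \Psi_i=\frac{t_i^\top g}{W}.
$$
The weight $W$ is polynomially bounded, so $Q$ is explicit. Also $\|\Psi\|\le1$ and $Z\le1+2M\le3M$. The vector $b_z=Za_z$ satisfies
$$
Q\,b_z^\top\Psi=Q_0u_z^\top g,\qquad \|b_z\|\le3M\cdot12\sqrt M=K.
$$
Now (8) gives (1). ∎

### A.3. Proof of Lemma 5

Write $P=P_z$ and $p_i=p_{z,i}$, and let $x\sim P$. Define
$$
T_i=\sum_s\frac{p_i(s)^3}{c_i^x(s)^2},\qquad
\Lambda_i=\prod_{j\le i}\frac{p_j(x_j)}{c_j^x(x_j)},\qquad
T=\prod_{i\le h}T_i.
$$
Since both laws are products, $T=\sum_yP(y)^3/c^x(y)^2$. This is the quantity we must bound.

Each $T_i$ depends only on $x_{<i}$, and Jensen's inequality gives $T_i\ge1$. Given $x_{<i}$, the coordinate $x_i$ has law $p_i$. Hence
$$
\frac{\Lambda_i^2}{T_1\cdots T_i}
$$
is a martingale with initial value one.

Let $\tau$ be the first $i\le h$ for which $P(x_{\le i})>2KQ(x_{\le i})$, with $\tau=\infty$ if there is none. The event $E=\{\tau\le h\}$ is a disjoint union of cylinders on which this inequality holds. Thus $KQ(E)\le P(E)/2$. The hypothesis gives $P(E)\le KQ(E)+\xi$, so $P(E)\le2\xi$.

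For $i\le h$ with $i<\tau$, definition (3) gives
$$
\Lambda_i\le(1+1/n)^i\frac{P(x_{\le i})}{Q(x_{\le i})}\le6K.
$$
Every $c_i^x(s)$ is at least $1/(2nS)$, so $\Lambda_\tau\le12KnS$ on $E$. Stopping the martingale at $\min(\tau,h)$ yields
$$
1\le2\xi(12KnS)^2+36K^2\,\mathbb E[1/T]\le\frac12+36K^2\,\mathbb E[1/T].
$$
Since $T\ge1$, it follows that
$$
\frac1{72K^2}\le\mathbb E[1/T]\le\mathbb P(T\le144K^2)+\frac1{144K^2}.
$$
This proves the lemma. ∎

### A.4. Proof of Theorem 3

**Rounding.** Partition $\mathbb R$ into cells of width $\Delta$. Retain finitely many cells and merge the others into one symbol. Decode a retained cell by drawing uniformly from it. Decode the merged symbol by drawing uniformly from a fixed unretained cell.

Let $f$ be a Gaussian density with standard deviation $\sigma$, possibly restricted to a half-line without renormalization. Its total variation as a function is at most $2/(\sigma\sqrt{2\pi})\le1/\sigma$. On each cell, averaging $f$ causes $L^1$ error at most $\Delta$ times its oscillation there. Rounding and decoding therefore change $f$ by at most
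$$
\Delta/\sigma+2\cdot(\text{mass outside the retained cells}). \tag{9}
$$
These errors add over independent coordinates. Coordinatewise rounding preserves the structure of a paired mixture, and decoding does not increase $L^1$ distance.

**Part (a).** Let $V\sim p$, and independently draw $N\sim\mathcal N(0,I_d)$. Put $X=V+N$ and $X'=V-N$. Given $z$, these vectors are jointly Gaussian and uncorrelated. They are thus independent, each with law $\mathcal N(\mu_z,2I_d)$. Let $p_2$ be their unconditional joint density.

Fix an accuracy $\eta$, and let $t$ be a sufficiently large constant multiple of $\sqrt{\log(2dM/(\eta\delta))}$. Draw $O((M/\eta)\log(2M/\delta))$ pilot samples from $p$. Except with probability $\delta/4$, every component of weight at least $\eta/M$ has a pilot point within $t$ of its mean in every coordinate.

Take $\Delta=\eta/d$. Retain every cell within distance $2t$ of a coordinate of a pilot point. There are polynomially many such cells. For each component of weight at least $\eta/M$, a coordinate of $X$ or $X'$ falls outside them with probability at most $\eta/d$. The other components have total weight at most $\eta$. By (9), rounding and decoding change $p_2$ by $O(\eta)$.

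Apply Theorem 2 to the rounded pairs and decode its output. This gives a density $\widehat p_2$ with $\|\widehat p_2-p_2\|_1=O(\eta)$. Sampling a pair from $\widehat p_2$ and returning its average gives the required sampler.

For evaluation, let $g_0$ be the standard Gaussian density. A change of variables gives
$$
p(v)g_0(u)=2^dp_2(v+u,v-u).
$$
Draw one $u\sim g_0$ and define $\widehat p_u(v)=2^d\widehat p_2(v+u,v-u)/g_0(u)$. Then
$$
\mathbb E_u\|\widehat p_u-p\|_1=\|\widehat p_2-p_2\|_1=O(\eta).
$$
This function can be evaluated once the normalizer of the explicit law has been estimated to relative accuracy $\eta$. Take $\eta$ to be a small constant multiple of $\varepsilon\delta$ and apply Markov's inequality.

**Part (b).** For $V\sim p$,
$$
\mathbb E[VV^\top]=\sum_zw_z\mu_z\mu_z^\top+\Big(\sum_zw_z\sigma_z^2\Big)I_d.
$$
Estimate this matrix to operator-norm accuracy $\eta$, using polynomially many samples. Let $\Pi$ project onto the top $M$ eigenvectors of the estimate. A multiple of the identity does not change eigenvectors, so the argument for (2) gives $w_z\|(I-\Pi)\mu_z\|^2\le2\eta$.

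Let $p'$ be the mixture with each $\mu_z$ replaced by $\Pi\mu_z$. By Pinsker's inequality,
$$
\|p-p'\|_1\le\sum_zw_z\frac{\|(I-\Pi)\mu_z\|}{\sigma_z}\le\rho\sqrt{2M\eta}. \tag{10}
$$

Put $n=\lfloor d/2\rfloor\ge M$. Choose orthonormal coordinates whose first $n$ directions contain the range of $\Pi$. Write a sample from $p'$ as $(V_1,V_2,Y)$, with dimensions $n$, $n$ and $d-2n\in\{0,1\}$. Set
$$
X=\frac{V_1+V_2}{\sqrt2},\qquad X'=\frac{V_1-V_2}{\sqrt2}.
$$
Given $z$, the vector $V_2$ has mean zero. Hence $X$ and $X'$ are independent with the same product law, and both are independent of $Y$.

Round with $\Delta$ a small constant multiple of $\varepsilon/(d\rho)$. Retain the cells in an interval about zero of radius $O(\rho\sqrt{\log(2d/\varepsilon)})$. Theorem 2 and (9) give a sampler and an evaluable function within $\varepsilon/2$ of the law of $(X,X',Y)$. The change of coordinates is orthogonal, so both transfer to $p'$.

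This procedure has a polynomial sample budget $m$ that does not depend on $\eta$. Choose $\eta$ so that (10) is at most $\min\{\varepsilon/2,\delta/(4m)\}$. Running the procedure on samples from $p$ then adds at most $\delta/4$ to its failure probability, and its output is within $\varepsilon$ of $p$. ∎

### A.5. Proof of Theorem 4

**Part (a).** Choose $\alpha$ so that $10|\mathcal T|(S+1)\sqrt{K\alpha}=\varepsilon$, and put $\kappa=\alpha/(2M)$. Forecasts for the first round can be estimated by frequencies.

Fix a nonempty schedule $\mathbf a=(a_1,\dots,a_n)\in\mathcal T$. Let $s_z$ be the probability that type $z$ survives it. When $s_z>0$, let $P_z$ be its outcome law conditional on survival. This is a product law, with factors proportional to $p_z(\cdot\mid a_i)$ on $\mathcal S$.

Run $\mathbf a$ twice on fresh users, and keep those who survive both runs. Their outcomes form a paired mixture with weights proportional to $w_zs_z^2$. Call $z$ *relevant* if $w_zs_z\ge\kappa$. A relevant type has $w_zs_z^2\ge\kappa^2$, so its weight in the paired mixture is at least $\kappa^2$.

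If a relevant type exists, a user survives both runs with probability at least $\kappa^2$. A polynomial budget of users then supplies enough pairs for Theorem 1 with $\omega=\kappa^2$ and $\xi=\alpha/2$. If the budget runs out, take $Q$ uniform and $\Psi=0$. With the required probability, (1) holds for every relevant type in either case.

For an action $a$ with $\mathbf aa\in\mathcal T$ and an outcome $y\in\mathcal S\cup\{\bot\}$, define
$$
\nu_y(x)=\sum_zw_zs_zP_z(x)\,p_z(y\mid a),\qquad \nu(x)=\sum_y\nu_y(x).
$$
The true forecast after history $(\mathbf a,x)$ is $p(y\mid x,a)=\nu_y(x)/\nu(x)$.

The vector $b=\sum_{z\text{ relevant}}w_zs_zp_z(y\mid a)b_z$ has norm at most $K$, and
$$
\|\nu_y-Q\,b^\top\Psi\|_1\le\xi+M\kappa=\alpha.
$$
We estimate $\sum_x\nu_y(x)\Psi(x)$ by running $\mathbf aa$ on fresh users. Record $\Psi(X)$ if the user survives $\mathbf a$ and the next outcome is $y$, and record zero otherwise. Lemma 2 gives $\widehat b_y$ with
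$$
\|\nu_y-Q\,\widehat b_y^\top\Psi\|_1\le5\sqrt{K\alpha}.
$$
Define $\widehat p(y\mid x,a)$ to be proportional to $(\widehat b_y^\top\Psi(x))_+$, or uniform if all these numbers vanish.

For nonnegative vectors $u,v$, rescaling $v$ to have the same sum as $u$ leaves it within $2\|u-v\|_1$ of $u$. If $v=0$, any nonnegative vector with that sum satisfies the same bound. Applying this at each $x$ gives
$$
\sum_x\nu(x)\,\|p(\cdot\mid x,a)-\widehat p(\cdot\mid x,a)\|_1
\le10(S+1)\sqrt{K\alpha}=\frac{\varepsilon}{|\mathcal T|}. \tag{11}
$$

Any policy reaches $(\mathbf a,x)$ and then selects $a$ with probability at most $\nu(x)$. Replace the true forecasts by the estimated ones, one round at a time, starting from the last round. The $L^1$ change in the transcript law is at most the sum of (11) over all $\mathbf aa\in\mathcal T$. This is at most $\varepsilon$.

**Part (b).** Let $\mathcal T$ contain the prefixes of all concatenations of $\ell$ catalog schedules. Its size is at most $1+\ell HC^\ell$. Apply (a) with accuracy $\varepsilon/(4\ell H)$. Real and simulated expected lifetimes then differ by at most $\varepsilon/4$ for every $\ell$-stage policy. It suffices to find an $\varepsilon/2$-optimal policy for the simulator.

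We use sparse sampling (Kearns et al., 2002). At a history with $j$ stages left, simulate each of the $C$ schedules $m$ times. Estimate a schedule's value by averaging the rounds played plus the recursively estimated value of the next history. Estimate the value of a history by the largest of these $C$ averages, or by zero if the interaction has ended.

Let $e_j$ be the supremum, over histories with $j$ stages left, of the expected largest error among the $C$ averages. True values lie in $[0,\ell H]$, so
$$
e_0=0,\qquad e_j\le C\big(e_{j-1}+\ell H/\sqrt m\big).
$$
Thus $e_j\le\ell^2HC^\ell/\sqrt m$. Choosing the best estimated schedule at each stage loses at most $2\sum_je_j\le2\ell^3HC^\ell/\sqrt m$ in expectation. For fixed $\ell$, a polynomial $m$ makes this at most $\varepsilon/2$. Each decision uses at most $\ell(Cm)^\ell$ simulated schedules.

**Part (c).** For each type and action, the subdensity of an outcome after which the user stays is a Gaussian density restricted to $[\beta_z,\infty)$. Round these outcomes with $\Delta=\eta\sigma_{\min}/2$, retaining an interval about zero of radius $1+O(\sigma_{\max}\sqrt{\log(2/\eta)})$. Keep $\bot$ unchanged.

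By (9), rounding and decoding change each one-round law by at most $\eta$. They therefore change the transcript law of any policy on $\mathcal T$ by at most $|\mathcal T|\eta$. A policy acting on decoded outcomes is a randomized policy for the rounded model. Taking $\eta$ inverse-polynomially small and applying (a) and (b) to that model completes the proof. ∎
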